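# Momentum Maximizes the Margin of Non-smooth Neural Networks Exponentially Faster than Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many steps gradient descent needs on non-smooth neural networks. The analysis of discrete gradient descent by Lyu and Li (2020) stops at smooth models, because the descent lemma fails for ReLU. We prove a substitute. For any difference of two $G$-Lipschitz convex functions, $T$ steps of size $\eta$ with average gradient $\bar p$ decrease the objective by at least $\eta T(\|\bar p\|^2-O(G^2/\log^2T))$. This applies to backpropagation on deep ReLU networks, with $G$ independent of the width, and the error term is optimal. As a result, the worst-case number of steps that gradient descent or SGD needs to reach a Goldstein $\epsilon$-stationary point is $\exp(\Theta(G/\epsilon))$. The lower bound holds for every deterministic step size rule, and for constant steps it holds on a circuit of only $O(G/\epsilon)$ ReLUs. Ordinary heavy-ball momentum needs $O(\epsilon^{-3})$ steps. The same separation holds for implicit margin maximization. With a loss-based learning rate, momentum reaches an approximate KKT point of the max-margin problem in polynomially many steps at any width. Plain gradient descent can need exponentially many, and so can any momentum parameter with $1-\beta\gg\epsilon^2$.

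## 1 Introduction

A classifier trained by gradient descent continues to change after it fits the data. For linear models it approaches the maximum-margin solution (Soudry et al., 2018). Lyu and Li (2020) extended this picture to networks that are homogeneous of order $L$, meaning $\Phi(c\theta;x)=c^L\Phi(\theta;x)$ for $c>0$. Once the loss is below a threshold, a smoothed normalized margin increases, and all limit directions are KKT points of a max-margin problem.

For ReLU networks their theorem concerns gradient flow. Their discrete analysis uses the descent lemma
$$f(\theta-\eta\nabla f(\theta))\le f(\theta)-\eta(1-O(\eta))\|\nabla f(\theta)\|^2,$$
which is false at a kink, however small $\eta$ is. Their first open question asks for a discrete non-smooth theory, and names the lack of such an inequality as the obstacle. Later work obtained asymptotic results by comparison with the flow (Schechtman and Schreuder, 2025). That approach does not say how small the steps must be or how many are needed.

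The gap is not specific to margins. On smooth functions, gradient descent finds an approximate stationary point in polynomially many steps, in any dimension. For ReLU networks, guarantees of this kind are known for specially designed algorithms. To our knowledge, none was known for unmodified SGD, with or without momentum.

### 1.1 Main Results

We use one structural fact. On a ball, a ReLU network is a difference of two convex functions of its weights, and backpropagation returns a difference of their subgradients. The Lipschitz constant $G$ of the two functions does not depend on the width or the input dimension.

**Our Contribution.** We answer three questions.

First, *what replaces the descent lemma?* A single step may increase the objective, but a long run of steps cannot increase it quickly. If $\bar p$ is the average of $T$ consecutive gradients, then
$$f(\theta_T)\le f(\theta_0)-\eta T\|\bar p\|^2+O\!\left(\frac{\eta TG^2}{\log^2T}\right).$$
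This holds for every step size and in every dimension. The order $1/\log^2T$ cannot be improved.

Second, *how many steps does training take?* The logarithm makes the worst-case complexity of gradient descent $\exp(\Theta(G/\epsilon))$. Momentum replaces the logarithmic error by a polynomial one. With no other change to the algorithm, it attains the $O(\delta^{-1}\epsilon^{-3})$ rate of the best known randomized methods for $(\delta,\epsilon)$-stationarity.

Third, *how long does margin maximization take?* With momentum, the smoothed normalized margin of a deep ReLU network increases over blocks of steps until an approximate KKT point is reached. At fixed depth, the number of steps is polynomial in the sample size and the inverse accuracy, and independent of the width. Without momentum the worst case is exponential in $1/\epsilon$. The transition occurs at $1-\beta\asymp\epsilon^2$.

## 2 Related Work

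**Implicit Bias in Training Nonlinear Classifiers.** Ji and Telgarsky (2020) proved directional convergence of gradient flow on definable homogeneous networks. Cai et al. (2025) treated nearly homogeneous networks, and Do et al. (2026) proved directional convergence for all definable $C^1$ potentials. Schechtman and Schreuder (2025) showed that non-smooth SGD approaches the critical set of the margin, on the event that the normalized margin stays bounded away from zero. Gronich and Vardi (2026) studied Adam and Muon on smooth homogeneous models. For linear predictors, momentum gives a polynomial speedup of margin maximization (Ji et al., 2021).

**The Subgradient Method.** Asymptotic convergence on tame functions is due to Davis et al. (2020), and Bolte and Pauwels (2021) extended it to backpropagation. Dimension-free rates are known for weakly convex functions, with and without momentum (Davis and Drusvyatskiy, 2019; Mai and Johansson, 2020). Losses of ReLU networks are generally not weakly convex. For general Lipschitz functions the method can fail entirely (Daniilidis and Drusvyatskiy, 2020).

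**Complexity of Non-smooth Optimization.** Zhang et al. (2020) and Davis et al. (2022) gave randomized algorithms that find stationary points in the sense of Goldstein (1977). Cutkosky et al. (2023) obtained the stochastic rate $O(\delta^{-1}\epsilon^{-3})$. On general Lipschitz functions, deterministic methods have no dimension-free guarantee (Jordan et al., 2023).

**Comparison with the Closest Work.** Zhang and Cutkosky (2024) analyze SGD with momentum after multiplying each step by an exponential random variable. We need no such randomization, because we use the difference-of-convex structure. Kong and Lewis (2024) used that structure to obtain a deterministic line-search method with complexity $O(\epsilon^{-5})$ at $\delta=\epsilon$. Our bound for the heavy-ball method is $O(\epsilon^{-4})$ there. Neither paper analyzes plain gradient descent. The finite-time KKT guarantee of Lyu and Li (2020) requires smoothness in discrete time, and waits for $\log\|\theta\|$ to grow by $\Theta(\epsilon^{-2})$.

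**Borrowed Techniques.** Splitting a ReLU network into two monotone networks is standard for functions of the input (Zhang et al., 2018). We apply it to the weights. Our lower bounds prescribe a trajectory and then interpolate it, as in Taylor et al. (2017). One uses the binary-tree factorization of the triangular matrix (Dwork et al., 2010; compare Kwapień and Pełczyński, 1970). Another uses roots-of-unity cycles, as Goujaud et al. (2023) do for the heavy-ball method on smooth convex functions.

## 3 Preliminaries

**Basic Notations.** The norm $\|\cdot\|$ is Euclidean. We identify $\mathbb C$ with $\mathbb R^2$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Non-smooth Analysis.** Each function $f$ comes with a measurable map $\nabla f$, which is the vector supplied to the algorithm. For a network, this is the output of backpropagation with a fixed value $\mathrm{ReLU}'(0)\in[0,1]$.

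We call $f$ **$G$-DC on $\Omega\subseteq\mathbb R^d$** if $f=\varphi-\psi$ and $\nabla f=\nabla\varphi-\nabla\psi$, where
$$\varphi(\theta')\ge\varphi(\theta)+\langle\nabla\varphi(\theta),\theta'-\theta\rangle,\qquad\|\nabla\varphi(\theta)\|\le G\qquad(\theta,\theta'\in\Omega),$$
and likewise for $\psi$. Taking the supremum of these affine minorants extends $\varphi$ and $\psi$ to convex $G$-Lipschitz functions on $\mathbb R^d$. The given vectors remain subgradients.

A point $\theta$ is **$(\delta,\epsilon)$-stationary** if
$$\operatorname{conv}\{\nabla f(\theta'):\theta'\in\Omega,\ \|\theta'-\theta\|\le\delta\}$$
contains a vector of norm at most $\epsilon$. Some neighborhood is necessary, as $f(\theta)=|\theta|$ shows. Our upper bounds use only gradients computed at the iterates. Our lower bounds remain valid if all Clarke subgradients in the ball are allowed.

**Binary Classification.** For data $(x_n,y_n)_{n\le N}$ with $y_n=\pm1$, let $q_n(\theta)=y_n\Phi(\theta;x_n)$, $\rho=\|\theta\|$ and $\hat\theta=\theta/\rho$. The exponential loss is $\mathcal L=\sum_ne^{-q_n}$. The normalized margin and its smoothed version (Lyu and Li, 2020) are
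$$\bar\gamma(\theta)=\min_nq_n(\hat\theta),\qquad\tilde\gamma(\theta)=\rho^{-L}\log\frac1{\mathcal L(\theta)}\le\bar\gamma(\theta).$$
The max-margin problem is
$$\min\tfrac12\|\theta\|^2\quad\text{s.t.}\quad q_n(\theta)\ge1\quad\text{for all }n.\tag{P}$$
We call $\theta$ a **$(\delta,\epsilon)$-KKT direction** if $\bar\gamma(\theta)>0$ and
$$\operatorname{dist}\Big(L\bar\gamma(\theta)\hat\theta,\ \operatorname{conv}\{\nabla q_n(\theta'):n\le N,\ \|\theta'-\hat\theta\|\le\delta\}\Big)\le\epsilon .$$
For $\delta=\epsilon=0$ this reads $L\bar\gamma\hat\theta=\sum_n\lambda_n\nabla q_n(\hat\theta)$ with $\lambda$ a probability vector. Euler's identity then gives $\sum_n\lambda_nq_n(\hat\theta)=\bar\gamma$, which is complementary slackness. These are the KKT conditions of (P) after rescaling.

**Gradient Descent and Momentum.** For $\beta\in[0,1)$, put $b=1-\beta$. The heavy-ball method is
$$v_{k+1}=\beta v_k+bg_k,\qquad\theta_{k+1}=\theta_k-\eta v_{k+1},\qquad g_k=p_k+\xi_k,\quad p_k=\nabla f(\theta_k).\tag{1}$$
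Unless stated otherwise, $v_0=0$. The case $\beta=0$ is SGD, and it is gradient descent if also $\xi_k=0$. We write $\bar p=\frac1T\sum_{k<T}p_k$.

## 4 Gradient Descent / Momentum on Non-smooth Models

### 4.1 Assumptions

For minimizing a general objective, we assume:

- **(A1)** (Regularity). $f$ is $G$-DC on a set $\Omega$ containing all iterates.
- **(A2)** (Noise). $\mathbb E[\xi_k\mid\text{past}]=0$ and $\|g_k\|\le4G$.

For margin maximization, we assume instead:

- **(B1)** (Regularity). Each $q_n$ is $G_0$-DC on the ball of radius 2.
- **(B2)** (Homogeneity). For some $L\ge1$, $q_n$ and $\nabla q_n$ are homogeneous of orders $L$ and $L-1$, and $\langle\nabla q_n(\theta),\theta\rangle=Lq_n(\theta)$.
- **(B3)** (Separability). $\mathcal L(\theta_0)<1$.

The margin results do not assume bounded iterates. Backpropagation on a bias-free ReLU network satisfies (B2), since $\mathrm{ReLU}(z)=\mathrm{ReLU}'(z)z$. The next proposition, proved in Appendix A, supplies the regularity.

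**Proposition 4.1.** *Let $\Phi$ be a bias-free fully-connected ReLU network with $L$ layers of arbitrary widths, and let $\|x_n\|\le1$. On the ball of radius $R$, each $q_n$ is $G$-DC with*
$$G=L^2(\sqrt2R)^{L-1}.$$
*So is $\frac1N\sum_n\ell(q_n)$ for every convex, non-increasing, 1-Lipschitz $\ell$, such as the logistic or hinge loss.*

### 4.2 Main Theorem: The Descent Inequality

**Theorem 4.2.** *Under (A1), gradient descent satisfies, for all $\eta>0$ and $T\ge2$,*
$$f(\theta_T)\le f(\theta_0)-\eta T\|\bar p\|^2+\frac{C\eta TG^2}{\log^2T}.$$
*Under (A1) and (A2), SGD satisfies the same inequality in expectation.*

The coefficient of $\eta T\|\bar p\|^2$ is exactly 1, as it is for a linear function. This matters for margins, where the part of the decrease that comes from growth of the norm must be subtracted.

### 4.3 Main Theorem: An Exponential Separation

**Theorem 4.3.** *Assume (A1), (A2), $f(\theta_0)-\inf_\Omega f\le\Delta$, $\delta>0$ and $0<\epsilon\le G$. For a suitable constant step size, one of the first $T$ iterates is $(\delta,\epsilon)$-stationary with probability at least $3/4$, where:*

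1. *for $\beta=0$, $\;T=\big(1+\frac{\Delta}{G\delta}\big)\exp(O(G/\epsilon))$;*
2. *for a suitable $1-\beta=\Theta(\epsilon^2/G^2)$, $\;T=O\big(\frac{G^2}{\epsilon^2}+\frac{\Delta G^2}{\delta\epsilon^3}\big)$.*

*With exact gradients, the conclusions hold surely.*

**Theorem 4.4.** *Let $J\ge1$ be an integer. In each of the two settings below there are a 1-DC function $f\ge-1$ on $\mathbb R^d$ and an initial point with the following property. For every $k<2^J$, gradient descent has $f(\theta_k)=0$, $f$ is differentiable at $\theta_k$, and $\theta_k$ is not $(\frac14,\frac cJ)$-stationary.*

1. *The step size is any given constant. Here $d=2J+3$, and $f$ is computed by a constant-depth circuit with $O(J)$ ReLUs.*
2. *The step sizes $\eta_k>0$ are chosen by any given deterministic rule from the iterates, values and gradients seen so far. Here $d=2^{J+1}$.*

The complexity of gradient descent is therefore $\exp(\Theta(G/\epsilon))$ for fixed $\Delta$ and $\delta$. In both examples all the gradients $p_k$ have a component larger than $c/J$ along one fixed direction. Hence the error term in Theorem 4.2 is optimal up to a constant.

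### 4.4 Main Theorem: Time to Reach KKT Points

With a constant learning rate, the gradient of $\mathcal L$ vanishes together with the loss. Lyu and Li (2020) compensate in their experiments by dividing the learning rate by the loss. We use the scale-invariant form of this schedule, with relative step size $\alpha$:
$$\theta_{k+1}=\theta_k-\frac{b\alpha\rho_k^{2-L}}{\mathcal L(\theta_k)}\nabla\mathcal L(\theta_k)+\beta(\theta_k-\theta_{k-1}).\tag{2}$$

**Theorem 4.5.** *Assume (B1)–(B3) and put $G=\max\{1,NG_0\}$. There is $c=c(L)>0$ with the following property. Let $\delta,\epsilon\in(0,1]$ and $\kappa=c\epsilon/G$. Suppose that either*

1. *$\beta=0$ and $0<\alpha\le\delta e^{-5/\kappa}$, or*
2. *$\beta=1-\kappa^2$ and $0<\alpha\le\delta\kappa^7$.*

*Start (2) with $\|\theta_0-\theta_{-1}\|\le4G\alpha\rho_0$, for example with zero momentum. Then within $4G/(\alpha\epsilon^2)$ steps, some iterate is a $(\delta,\epsilon)$-KKT direction with $\bar\gamma\ge\tilde\gamma(\theta_0)$.*

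For the networks of Proposition 4.1, momentum thus needs $O_L(N^8\delta^{-1}\epsilon^{-9})$ steps at every width and input dimension. We have not optimized these exponents. The next theorem shows that the exponential in case 1 and the order of $1-\beta$ in case 2 are both necessary.

**Theorem 4.6.** *Let $J\ge40$ be an integer, $\alpha>0$ and $0\le\beta\le1-J^{-2}$. There is a max-pooling network with at most $2J+3$ parameters, satisfying (B1)–(B3) with $L=N=1$ and $G_0=2$, and an initial state with $\bar\gamma(\theta_0)\ge\frac12$ and $\|\theta_0-\theta_{-1}\|\le2\alpha\rho_0$, such that no iterate of (2) with $k\le2^{J/2}/10$ is a $\big(10^{-5}J^{-2},\frac1{50J}\big)$-KKT direction.*

*If $\alpha\ge2^{-J/2}$, no iterate ever is: the loss tends to zero while the direction cycles periodically.*

## 5 Proof of the Descent Inequality

This section proves Theorem 4.2. The other theorems are proved in Appendices B–E.

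The key lemma concerns any curve that follows gradients taken at nearby points. Convexity bounds the change of $\varphi$ by looking backward in time, and the change of $\psi$ by looking forward. At a given time scale, the two bounds disagree only through oscillation near that scale. The total amount of oscillation is bounded, so a suitable average over many scales makes the disagreement small.

**Lemma 5.1.** *Let $f=\varphi-\psi$ with $\varphi,\psi$ convex and $G$-Lipschitz. Let $u,w:[0,\tau]\to\mathbb R^d$ be measurable, and put $p=u-w$ and $x(t)=x(0)-\int_0^tp$. Suppose that $u(t)$ and $w(t)$ are subgradients of $\varphi$ and $\psi$ at a point within distance $r\tau G$ of $x(t)$. Then for every real $J\ge1$,*
$$f(x(\tau))-f(x(0))\le-\tau\Big\|\frac1\tau\int_0^\tau p\Big\|^2+\tau G^2\Big(\frac C{J^2}+4e^{2J}r\Big).$$

*Proof.* By rescaling, assume $\tau=G=1$. Extend $u,w,p$ by zero outside $[0,1]$, and extend $x$ by constants. Then $x$ is 2-Lipschitz, $\|w\|_{L^2}\le1$ and $\|p\|_{L^2}\le2$. Write $[\psi]=\psi(x(1))-\psi(x(0))$, and similarly $[\varphi]$ and $[f]$.

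**One time scale.** For $t\in[0,1]$ and $s>0$,
$$\psi(x(t+s))-\psi(x(t))\ge\langle w(t),x(t+s)-x(t)\rangle-2r.$$
The integral of the left side over $t\in[0,1]$ is $s\psi(x(1))-\int_0^s\psi(x(t))\,dt$, which is at most $s[\psi]+s^2$. For $\lambda>0$ define
$$P^\pm(t)=\int_0^\infty\lambda e^{-\lambda s}p(t\pm s)\,ds.$$
Multiply the integrated inequality by $\lambda^2e^{-\lambda s}$ and integrate over $s>0$. This gives
$$[\psi]\ge-\int\langle w,P^+\rangle-\frac2\lambda-2\lambda r.$$
The same argument for $\varphi$, with $t-s$ in place of $t+s$, gives
$$[\varphi]\le-\int\langle u,P^-\rangle+\frac2\lambda+2\lambda r.$$
Since $u=p+w$,
$$[f]\le-\int\langle p,P^-\rangle+\int\langle w,P^+-P^-\rangle+\frac4\lambda+4\lambda r.$$
The maps $p\mapsto P^\pm$ have Fourier multipliers $\lambda/(\lambda\mp i\omega)$. With the unitary Fourier transform, Plancherel's theorem gives
$$[f]\le\int\Big(-\frac{\lambda^2}{\lambda^2+\omega^2}\|\hat p\|^2+\frac{2\lambda|\omega|}{\lambda^2+\omega^2}\|\hat w\|\|\hat p\|\Big)d\omega+\frac4\lambda+4\lambda r.\tag{3}$$

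**Averaging over scales.** Put $\lambda=e^z$, and average (3) against the probability density $h(z)=2(2J-z)/J^2$ on $[J,2J]$. With $\nu=\log|\omega|$, the two multipliers become
$$W(\nu)=\int\frac{h(z)\,dz}{1+e^{2(\nu-z)}},\qquad K(\nu)=\int h(z)\operatorname{sech}(z-\nu)\,dz.$$
Therefore
$$[f]\le\int\big(-W\|\hat p\|^2+K\|\hat w\|\|\hat p\|\big)d\omega+4e^{-J}+4e^{2J}r.\tag{4}$$
Let $a(\nu)=\min\{1,\max\{0,2-\nu/J\}\}$. This function is $1/J$-Lipschitz, $h\le2a/J$, and $\int_\nu^\infty h=a(\nu)^2$. Using $\int\operatorname{sech}=\pi$ and $\int|z|\operatorname{sech}z\,dz\le4$, we obtain
$$W\ge\frac{a^2}2,\qquad K\le\frac{2\pi a}J+\frac8{J^2}.$$

**High frequencies.** By the inequality of arithmetic and geometric means, the integrand in (4) is at most
$$J^{-2}\big(2\pi^2\|\hat w\|^2+8\|\hat w\|\|\hat p\|\big).$$
So the region $|\omega|>e^{J/2}$ contributes at most $(2\pi^2+16)/J^2$.

**Low frequencies.** For $|\omega|\le e^{J/2}$ we have $W\ge1-e^{-J}$ and $K\le2e^{-J/2}$. Let $E$ be the integral of $\|\hat p\|^2$ over this region. Its contribution to (4) is at most $-E+4e^{-J}+4e^{-J/2}$.

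The indicator $\chi$ of $[0,1]$ satisfies $\|\chi\|_{L^2}=1$ and $|\hat\chi(\omega)|^2\le2/(\pi\omega^2)$. Splitting $\int p\chi$ at the frequency $e^{J/2}$ gives $\|\int p\|\le\sqrt E+3e^{-J/4}$. Both $\|\int p\|$ and $\sqrt E$ are at most 2, so $E\ge\|\int p\|^2-12e^{-J/4}$. All the exponentially small terms are $O(J^{-2})$, which proves the lemma. ∎

We now pass to the iterates. The last estimate below shows what momentum contributes. Consecutive steps are nearly equal, so the errors caused by kinks nearly telescope.

**Lemma 5.2.** *Assume (A1). Run (1) with arbitrary $\xi_k$ and $v_0$ such that $\|g_k\|,\|v_0\|\le4G$. Put $\tau=\eta T$ and*
$$\zeta=\frac1{bT}+\frac1{GT}\max_{k\le T}\Big\|\sum_{j<k}\xi_j\Big\|.$$
*Then, for every $J\ge1$,*
$$\|\theta_T-\theta_0+\tau\bar p\|\le8\tau G\zeta,\tag{5}$$
$$f(\theta_T)-f(\theta_0)\le-\tau\|\bar p\|^2+C\tau G^2(J^{-2}+e^{2J}\zeta),\tag{6}$$
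$$f(\theta_T)-f(\theta_0)\le-\eta\sum_{k=1}^T\|v_k\|^2+\eta\sum_{k<T}\langle\xi_k,v_{k+1}\rangle+\frac{\eta\|v_0\|^2}{2b}+8\eta G^2(1+bT).\tag{7}$$

*Proof.* All $v_k$ have norm at most $4G$, and
$$g_k=v_{k+1}+\tfrac\beta b(v_{k+1}-v_k).\tag{8}$$
Summing (8) gives
$$\theta_k-\theta_0+\eta\sum_{j<k}p_j=-\eta\sum_{j<k}\xi_j+\eta\tfrac\beta b(v_k-v_0).$$
The right side has norm at most $8\tau G\zeta$, which proves (5).

On $[k\eta,(k+1)\eta)$ set $u=\nabla\varphi(\theta_k)$ and $w=\nabla\psi(\theta_k)$, and let $x(0)=\theta_0$. On that interval $\|x(t)-\theta_k\|\le10\tau G\zeta$. Apply Lemma 5.1 with $r=10\zeta$. Since $f$ is $2G$-Lipschitz, (5) lets us replace $x(\tau)$ by $\theta_T$. This proves (6).

For (7), let $u_k=\nabla\varphi(\theta_k)$. Use the subgradient inequality for $\varphi$ at $\theta_{k+1}$ and for $\psi$ at $\theta_k$:
$$f(\theta_{k+1})-f(\theta_k)\le-\eta\langle p_k,v_{k+1}\rangle-\eta\langle u_{k+1}-u_k,v_{k+1}\rangle.$$
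Since $\|v_{k+1}-v_k\|\le8Gb$, summation by parts gives
$$-\sum_{k<T}\langle u_{k+1}-u_k,v_{k+1}\rangle=\langle u_0,v_0\rangle-\langle u_T,v_T\rangle+\sum_{k<T}\langle u_k,v_{k+1}-v_k\rangle\le8G^2(1+bT).$$
By (8), $\langle g_k,v_{k+1}\rangle\ge\|v_{k+1}\|^2+\frac\beta{2b}(\|v_{k+1}\|^2-\|v_k\|^2)$. Substituting $p_k=g_k-\xi_k$ and summing proves (7). ∎

*Proof of Theorem 4.2.* For gradient descent, $\zeta=1/T$. For SGD, Doob's inequality gives $\mathbb E\zeta=O(T^{-1/2})$. Apply (6) with $J=\max\{1,\frac18\log T\}$. ∎

## 6 Discussion and Future Directions

Gradient descent on a non-smooth network obeys a descent inequality with a logarithmic error. That error is attained, because energy injected by one discrete step can be passed through many scales. Momentum limits how much energy is injected. The separation is a worst-case statement, and it leaves several questions.

- Our hard instances depend on the step size, use max-pooling with a fixed output layer, and start from a chosen state. Does the slowdown occur for fully-connected networks from random initialization?
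- Theorem 4.5 uses $G=NG_0$. What are the optimal exponents of $N$ and $\epsilon$ for momentum?
- Do Adam and Muon satisfy an analogue of (7), and hence polynomial bounds on non-smooth networks?

## A ReLU Networks Are Differences of Convex Functions

*Proof of Proposition 4.1.* By homogeneity, take $R=1$. Let $W_1,\dots,W_L$ be the weight matrices, and let the subscripts $\pm$ denote entrywise positive and negative parts. Define non-negative vectors by
$$F_0=\binom{x_+}{x_-},\qquad\binom{A_l}{B_l}=M(W_l)F_{l-1},\qquad F_l=\binom{\max(A_l,B_l)}{B_l},\qquad M(W)=\begin{pmatrix}W_+&W_-\\W_-&W_+\end{pmatrix}.$$
By induction, $A_l-B_l$ is the pre-activation of layer $l$. In particular $\Phi=A_L-B_L$.

Differentiate these recursions formally. Use the slopes $\pm\frac12$ for $W_\pm$ at zero entries. For the maximum use $s\nabla A+(1-s)\nabla B$, where $s=\mathrm{ReLU}'(A-B)$. The same induction shows that $\nabla A_L-\nabla B_L$ is the backpropagation gradient.

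Say that a map $F\ge0$ with formal Jacobian $DF$ has *type* $(a,\lambda,\kappa)$ if the following hold on the unit ball:

- $\|F\|\le a$, $F$ is $\lambda$-Lipschitz, and $\|DF\|_{\rm op}\le\lambda$.
- For all $\theta,\theta'$ we have $F(\theta')\ge F(\theta)+DF(\theta)(\theta'-\theta)-e$ entrywise, for some vector $e$ with $\|e\|\le\kappa\|\theta'-\theta\|^2$.

The map $F_0$ has type $(1,0,0)$.

**Multiplication.** The matrix $M(W)$ is orthogonally equivalent to $\operatorname{diag}(|W|,W)$, by transformations that do not depend on $W$. So in operator norm it is bounded by 1, it is 1-Lipschitz in $\theta$, and its formal derivative is bounded by 1. Its entries are non-negative and convex. With primes denoting values at $\theta'$,
$$M'F'-MF=M(F'-F)+(M'-M)F+(M'-M)(F'-F).$$
Since $M\ge0$ and $F\ge0$, we may insert the entrywise lower bounds in the first two terms. The last term has norm at most $\lambda\|\theta'-\theta\|^2$. Hence $MF$ has type $(a,\lambda+a,\kappa+\lambda)$.

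**Activation.** The map $(A,B)\mapsto(\max(A,B),B)$ is entrywise convex and $\sqrt2$-Lipschitz, and it fixes 0. Its formal Jacobian has non-negative entries and norm at most $\sqrt2$. So it multiplies the type by $\sqrt2$.

It follows that $(A_L,B_L)$ has type $2^{(L-1)/2}\big(1,L,\frac{L(L-1)}2\big)$. Let $\kappa$ be the last entry, and put $\varphi=A_L+\kappa\|\theta\|^2$ and $\psi=B_L+\kappa\|\theta\|^2$. Both satisfy the subgradient inequality, with gradients of norm at most $2^{(L-1)/2}L^2$. A negative label exchanges $\varphi$ and $\psi$.

Finally, write $\ell(\varphi-\psi)=[\ell(\varphi-\psi)+\varphi]-\varphi$. Since $\ell$ is convex and $\ell'\in[-1,0]$, the bracket has the subgradient $(1+\ell')\nabla\varphi-\ell'\nabla\psi$, of norm at most $G$. Averaging over the data preserves $G$. ∎

## B Upper Bounds for Stationarity

*Proof of Theorem 4.3.* **Without momentum.** Split the run into $M=\lceil32G\Delta/(\delta\epsilon^2)\rceil+1$ blocks of length $n=\lceil e^{C_1G/\epsilon}\rceil$, and take $\eta=\delta/(4Gn)$. Each block stays within distance $\delta$ of its first iterate. For large $C_1$, summing Theorem 4.2 over the blocks shows that the average gradient of a uniformly random block satisfies
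$$\mathbb E\|\bar p\|^2\le\frac\Delta{M\eta n}+\frac{\epsilon^2}8\le\frac{\epsilon^2}4.$$
Markov's inequality finishes this case.

**With momentum.** Take
$$n=\lceil C_1G^2/\epsilon^2\rceil,\qquad b=\frac1n,\qquad\eta=\frac\delta{C_1G\sqrt n},\qquad T=\Big\lceil2n+\frac{n\Delta}{\eta G^2}\Big\rceil.$$
We have $\mathbb E\langle\xi_k,v_{k+1}\rangle=b\,\mathbb E\|\xi_k\|^2\le16G^2/n$. So (7) gives $\frac1T\sum_{k=1}^T\mathbb E\|v_k\|^2\le29G^2/n$.

Draw $k$ uniformly from $\{0,\dots,T-n\}$, independently of the run. There are at least $T/2$ choices, so $\mathbb E\|v_{k+j}\|\le8G/\sqrt n$ for $0\le j\le n$. The path from $\theta_k$ to $\theta_{k+n}$ thus has expected length at most $8\delta/C_1$. By (8),
$$\frac1n\sum_{j<n}p_{k+j}=\frac1n\sum_{j=1}^nv_{k+j}+\beta(v_{k+n}-v_k)-\frac1n\sum_{j<n}\xi_{k+j}.$$
The expected norm of this vector is at most $28G/\sqrt n\le28\epsilon/\sqrt{C_1}$. By Markov's inequality, $\theta_k$ fails to be $(\delta,\epsilon)$-stationary with probability at most $8/C_1+28/\sqrt{C_1}$. This is at most $1/4$ for large $C_1$.

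With exact gradients, only the choice of index is random in either case, so a stationary iterate exists surely. ∎

## C Lower Bounds for Gradient Descent

Given finitely many affine functions $m_k,\ell_k$, define the *switch*
$$\mathsf S[m_k,\ell_k]=\tfrac12\max_k(m_k+\ell_k)-\tfrac12\max_k(m_k-\ell_k).\tag{9}$$
It consists of two max-pooling units with fixed output weights. Near a point where one index $k$ is the unique maximizer in both, the switch equals $\ell_k$.

For each part of Theorem 4.4 we construct a 1-DC function $f_0$ that vanishes at the first $2^J$ iterates and has a constant partial derivative larger than $c/J$ in one coordinate. We then take $f=\max\{f_0,-1\}$, which is a shifted hinge loss. It is 1-DC, because $\max\{\varphi-\psi,-1\}=\max\{\varphi,\psi-1\}-\psi$. It agrees with $f_0$ at distance less than $\frac12$ from these iterates, so none of them is $(\frac14,\frac cJ)$-stationary.

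### C.1 A Small Circuit

The construction is a gear train. Discretization drives a point around a small square, and each square drives another of twice its size.

Let $z:\mathbb R\to\mathbb C$ traverse the boundary of $[-\frac12,\frac12]^2$ with period 4, starting at $z(0)=-(1+i)/2$. Its velocity on $[e,e+1]$, for an integer $e$, is $i^e$. The outward normal of that side is $i^{e-1}$.

**The motor.** Let $H:\mathbb C\to\mathbb R$ be the switch with
$$m_e(y)=3\langle z(e),y-z(e)\rangle,\qquad\ell_e(y)=-\langle i^e,y-z(e)\rangle\qquad(0\le e\le3).$$
At a vertex other than $z(e)$ we have $m_e\le-\frac32$ and $|\ell_e|\le1$. Hence $H(z(e))=0$ and $\nabla H(z(e))=-i^e$.

**The gear.** The curve $\Gamma(t)=(z(t),2z(t/2))$ is a closed octagon in $\mathbb C^2$. For $0\le e\le7$, define
$$\begin{aligned}
n_e(y,y')&=\big(\langle i^{e-1},y\rangle-\tfrac12\big)+\big(\langle i^{\lfloor e/2\rfloor-1},y'\rangle-1\big),\\
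\ell_e(y,y')&=\langle i^e,y-z(e)\rangle-\langle i^{\lfloor e/2\rfloor},y'-2z(e/2)\rangle,\\
d_e(y,y')&=\langle i^e,z(e+1)-y\rangle.
\end{aligned}$$
Both brackets in $n_e$ are non-positive on $\Gamma$. The first vanishes for $t\in[e,e+1]+4\mathbb Z$, and the second for $t\in[2\lfloor e/2\rfloor,2\lfloor e/2\rfloor+2]+8\mathbb Z$. So $n_e$ vanishes on $\Gamma$ exactly along the edge $\Gamma([e,e+1])$. The function $\ell_e$ vanishes on that edge too.

Choose an absolute constant $K>0$ such that $-Kn_e\ge2|\ell_e|$ at all eight vertices, for every $e$. By concavity along the edges, the inequality holds on all of $\Gamma$. At a point of $\Gamma$, the maximizers of $Kn_e\pm\ell_e$ are therefore exactly the edges containing that point.

At the vertex $\Gamma(e)$ we have $d_e=1$ and $d_{e-1}=0$, with indices modulo 8. Adding $\iota d_e$ with $\iota>0$ breaks the tie there in favor of the outgoing edge. Choose $\iota\le1$ so small that all strict inequalities persist on the finite set $\Gamma(2^{-J}\mathbb Z)$. Then $Q=\mathsf S[Kn_e+\iota d_e,\ell_e]$ is $O(1)$-DC, and
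$$Q(\Gamma(t))=0,\qquad\nabla Q(\Gamma(t))=\big(i^{\lfloor t\rfloor},-i^{\lfloor t/2\rfloor}\big)\qquad(t\in2^{-J}\mathbb Z).$$

**The train.** On $\mathbb C^{J+1}\times\mathbb R$, let
$$F(y_0,\dots,y_J,x)=(2J+1)H(y_0)+\sum_{s=0}^{J-1}(2J-s)\,2^sQ\Big(\frac{y_s}{2^s},\frac{y_{s+1}}{2^s}\Big)+J\operatorname{Re}y_J+\sqrt J\,x.$$
Consider the points $y_s(k)=2^sz(k/2^s)$ and $x(k)=-\sqrt Jk$ for $0\le k<2^J$. At these points,
$$\nabla_{y_s}F=\big((2J-s)-(2J-s+1)\big)\,i^{\lfloor k/2^s\rfloor}=-i^{\lfloor k/2^s\rfloor}\qquad(0\le s\le J).$$
For $s=0$ the negative term comes from the motor. For $s=J$ the positive term comes from $J\operatorname{Re}y_J$. So these points are the iterates of gradient descent on $F$ with step size 1.

Along the iterates the switches vanish, and the two linear terms change by $J$ and $-J$ per step. Hence $F$ keeps its initial value $F_0$.

Each $y_s$ occurs in two terms with slopes $O(J)$, so $F$ is $M$-DC with $M=O(J^{3/2})$. Given $\eta$, put
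$$f_0(\theta)=\frac\eta{M^2}\big(F(M\theta/\eta)-F_0\big).$$
This function is 1-DC, and gradient descent with step size $\eta$ follows the rescaled trajectory. Its last partial derivative is $\sqrt J/M>c/J$. It uses $O(J)$ maxima of at most eight affine functions, and each takes $O(1)$ ReLUs. This proves part 1 of Theorem 4.4. ∎

### C.2 Arbitrary Step Size Rules

Let $T=2^J$. Take orthonormal vectors $e_I$, one for each of the $2T-1$ dyadic intervals $I\subseteq\{0,\dots,T-1\}$, and one further vector $e_*$. Put $a_j=\sum_{I\ni j}e_I$, so that $\|a_j\|^2=J+1$.

For $k<T$, partition each of $[0,k)$ and $[k,T)$ into at most $J$ dyadic intervals. Let $w_k$ be the sum of the $e_I$ in the second partition minus the sum of those in the first. Then $\|w_k\|^2\le2J$, and $\langle w_k,a_j\rangle$ equals $1$ for $j\ge k$ and $-1$ for $j<k$. Set
$$\kappa=\frac1{3(J+1)},\qquad p_j=\kappa\Big(\frac{a_j}{\sqrt{J+1}}+e_*\Big),\qquad u_k=\frac{w_k}{\sqrt{2(J+1)}}.$$

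Run the step size rule from $\theta_0=0$, reporting the value 0 and the gradient $p_k$ at step $k$. This determines all $\eta_k$ and $\theta_k$. With $t_k=\sum_{j<k}\eta_j$, we have for $j\ne k$
$$\langle u_k,\theta_j-\theta_k\rangle=-\frac{\kappa|t_j-t_k|}{\sqrt2(J+1)},\qquad|\langle p_k,\theta_j-\theta_k\rangle|\le2\kappa^2|t_j-t_k|.$$
Since $2/3<1/\sqrt2$, it follows that $\langle u_k\pm p_k,\theta_j-\theta_k\rangle<0$. So
$$f_0=\mathsf S\big[\langle u_k,\theta-\theta_k\rangle,\langle p_k,\theta-\theta_k\rangle\big]$$
has value 0 and gradient $p_j$ at each $\theta_j$, in agreement with the reports. It is 1-DC, and its derivative along $e_*$ is $\kappa$ everywhere. This proves part 2 of Theorem 4.4. ∎

## D Margin Maximization in Finite Time

*Proof of Theorem 4.5.* In this proof, $O(\cdot)$ hides constants depending only on $L$, and $c$ is chosen small at the end.

Split the run into blocks of length $T=\lceil\kappa^{-2}e^{2/\kappa}\rceil$ in case 1 and $T=\lceil\kappa^{-4}\rceil$ in case 2. Put $\tau=\alpha T$. Since $G\kappa\le c$, the assumptions on $\alpha$ give, for small $c$,
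$$\frac1{bT}\le\kappa^2,\qquad G\tau\le\frac{4c\delta}{bT},\qquad8G\alpha\le b.\tag{10}$$

**The steps stay small.** On the unit sphere $\|\nabla q_n\|\le2G$, and so $\bar\gamma\le2G$. Suppose $\|\theta_k-\theta_{k-1}\|\le4G\alpha\rho_k$. Then (2) gives
$$\|\theta_{k+1}-\theta_k\|\le(1-b/2)\,4G\alpha\rho_k.$$
By (10), $\rho_{k+1}\ge(1-b/2)\rho_k$. The assumed bound therefore holds at $k+1$, and by induction it holds for all $k$.

**One block.** Re-index a block to start at $k=0$, and suppose $\gamma:=\tilde\gamma(\theta_0)>0$. Let $\rho=\rho_0$, $z_k=\theta_k/\rho$ and
$$f(z)=\rho^{-L}\log\sum_ne^{-\rho^Lq_n(z)}.$$
Then $\tilde\gamma(\theta_k)=-f(z_k)/\|z_k\|^L$. Also $-\nabla f=\sum_n\pi_n\nabla q_n$, where $\pi_n$ are the softmax weights.

Write $q_n=\varphi_n-\psi_n$. By convexity of log-sum-exp, $f+\sum_n\varphi_n$ has the subgradient $\sum_n\big((1-\pi_n)\nabla\varphi_n+\pi_n\nabla\psi_n\big)$. Thus $f$ is $G$-DC on the ball of radius 2, uniformly in $\rho$.

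Throughout the block,
$$\|z_k-z_0\|\le(1+4G\alpha)^T-1\le5G\tau\le\delta.$$
The points $z_k$ follow (1) with $\eta=\alpha$, $\|v_0\|\le4G$ and $g_k=\|z_k\|^{2-L}\nabla f(z_k)$. Hence $\|g_k\|\le4G$ and $\|\xi_k\|=O(G^2\tau)=O(G/(bT))$. In Lemma 5.2 we therefore have $\zeta=O(1/(bT))$.

Put $h=-\bar p$. We claim that
$$z_T=z_0+\tau h+O(\tau G\kappa^2),\qquad-f(z_T)\ge\gamma+\tau\|h\|^2-O(\tau G^2\kappa^2).\tag{11}$$
The first estimate is (5). In case 1 the second is (6) with $J=1/\kappa$. In case 2 it follows from (7), the first estimate, and the inequality $\alpha\sum_{k=1}^T\|v_k\|^2\ge\|z_T-z_0\|^2/\tau$.

**The margin increases.** Let $a=\langle h,z_0\rangle$. By (10) and (11), $\|z_T\|^{-L}=1-L\tau a+O(\tau G\kappa^2)$. Therefore
$$\tilde\gamma(\theta_T)\ge\gamma+\tau\big(\|h\|^2-L\gamma a\big)-O(\tau G^2\kappa^2).$$
The vector $h$ is a convex combination of the vectors $\nabla q_n(z_k)$. Write $\bar\gamma=\bar\gamma(\theta_0)\ge\gamma$. By Euler's identity,
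$$\langle\nabla q_n(z_k),z_0\rangle=Lq_n(z_0)+O(G^2\tau),$$
so $a\ge L\bar\gamma-O(G\kappa^2)$. Consequently,
$$\|h\|^2-L\gamma a=\|h-L\bar\gamma z_0\|^2+La(2\bar\gamma-\gamma)-L^2\bar\gamma^2\ge\|h-L\bar\gamma z_0\|^2-O(G^2\kappa^2).$$
Since $G\kappa=c\epsilon$, a small enough $c$ gives
$$\tilde\gamma(\theta_T)\ge\tilde\gamma(\theta_0)+\tau\Big(\|h-L\bar\gamma\hat\theta_0\|^2-\frac{\epsilon^2}2\Big).$$

So either the block starts at a $(\delta,\epsilon)$-KKT direction, or it increases $\tilde\gamma$ by at least $\tau\epsilon^2/2$. In the second case the next block also starts with $\tilde\gamma>0$. Initially $\tilde\gamma>0$ by (B3), and always $\tilde\gamma\le2G$. Hence at most $4G/(\tau\epsilon^2)$ blocks, or $4G/(\alpha\epsilon^2)$ steps, precede the first block that starts at a KKT direction. At that iterate, $\bar\gamma\ge\tilde\gamma$ is at least the initial smoothed margin. ∎

## E Lower Bound for Margin Maximization

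*Proof of Theorem 4.6.* For $L=N=1$, the iteration (2) is
$$\theta_{k+1}=\theta_k+\beta(\theta_k-\theta_{k-1})+b\alpha\rho_k\nabla q(\theta_k).\tag{12}$$

**Small steps.** Suppose $\alpha<2^{-J/2}$. Take $q(\theta)=\langle x,\theta\rangle$, and let $\theta_{-1}=\theta_0$, where $x$ and $\theta_0$ are unit vectors at angle $60^\circ$. Then $\|\theta_{k+1}-\theta_k\|\le\alpha\max_{j\le k}\rho_j$. For $k\le2^{J/2}/10$ this gives $\|\theta_k-\theta_0\|\le(1+\alpha)^k-1<0.11$. The KKT residual is the sine of the angle between $\theta_k$ and $x$, which remains above $\frac12$.

From now on let $\alpha\ge2^{-J/2}$. We construct an orbit $\theta_k=\mu^kR^k\theta_0$, where $\|\theta_0\|=1$ and $R$ is a rotation of finite order.

**The required gradients.** Choose $\mu=1+t>1$ with $t(t+b)/\mu=b\alpha$. Such an orbit solves (12) if $\nabla q(\theta_k)=R^kg$, where
$$g=\frac1{b\alpha}\Big(\mu R-(1+\beta)I+\frac\beta\mu R^{-1}\Big)\theta_0.$$
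On a complex coordinate where $R$ acts as $e^{i\omega}$, the operator applied to $\theta_0$ is multiplication by
$$\lambda(\omega)=1-B(1-\cos\omega)+iA\sin\omega,\qquad A=\frac{\mu^2-\beta}{t(t+b)},\quad B=\frac{\mu^2+\beta}{t(t+b)}.$$
The number $\mu^2-\beta=t^2+2t+b$ is at least each of $t(t+b)$, $\mu t$ and $\mu(t+b)$. It is at most $(t+b)(t+2)$. Also $t\ge b\alpha$. These facts give
$$1\le A\le1+\frac2{b\alpha},\qquad B\le2A^2,\qquad\frac BA\le\frac{1+\beta}{1-\beta}\le2J^2.\tag{13}$$

**The orbit.** Put $\omega_s=2\pi2^{-s}$, and choose $S$ with $\frac1{2A}<\omega_S\le\frac1A$. Then $2^S<4\pi A\le12\pi J^22^{J/2}\le2^J$, so $S\le J$.

Work in $\mathbb R\times\mathbb C^{S+1}$, with complex coordinates indexed by $s\in\{1,\dots,S,*\}$, and set $\omega_*=\omega_S$. Let $R$ fix the real coordinate and multiply coordinate $s$ by $e^{i\omega_s}$. It has order $2^S$. Define
$$c_s=\max\{2^{-s/2},J^{-1/2}\},\quad V_s=\frac1{16J^2c_s}\quad(s\le S),\qquad c_*=0,\quad V_*=\frac1{16J}.$$
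Put $r_s=V_s/(A\omega_s)\le2V_s$ and $\lambda_s=\lambda(\omega_s)$. With sums including the index $*$,
$$\sum c_s^2\le2,\qquad\sum V_s^2\le\frac1{128J^2},\qquad\sum r_s^2\le\frac1{32J^2}.$$
Let $\theta_0$ have complex coordinates $r_s$, and choose its real coordinate so that $\|\theta_0\|=1$. Then $g$ has complex coordinates $\lambda_sr_s$.

**The network.** Let $m$ have real coordinate 0 and complex coordinates $|\operatorname{Re}\lambda_s|r_s+c_s$. Define
$$q(\theta)=\tfrac12\max_k\langle R^k(m+g),\theta\rangle-\tfrac12\max_k\langle R^k(m-g),\theta\rangle.$$
This is a 1-homogeneous network with one filter $\theta$ and two pooling windows, and $q\circ R=q$.

For $s\le S$, (13) gives
$$r_sB(1-\cos\omega_s)\le J^2V_s\omega_s\le\tfrac\pi82^{-s/2}.$$
For $s=*$, it gives $B(1-\cos\omega_*)\le1$. So the vector with entries $r_sB(1-\cos\omega_s)$ has norm at most $0.4$. It follows that $\|g\|\le1.5$, $\|m\|\le2$ and $\langle g,\theta_0\rangle\ge0.9$. In particular, $q$ is 2-DC.

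**The network produces the orbit.** Let $0<|k|\le2^{S-1}$. Then
$$\langle m-R^km,\theta_0\rangle=\sum_s\big(|\operatorname{Re}\lambda_s|r_s^2+c_sr_s\big)(1-\cos k\omega_s),$$
$$|\langle g-R^kg,\theta_0\rangle|\le\sum_s|\operatorname{Re}\lambda_s|r_s^2(1-\cos k\omega_s)+\frac{|k|}A\sum_sV_s^2.$$
There is an $s\le S$ with $|k|\omega_s\in(\pi/2,\pi]$. For this $s$,
$$c_sr_s(1-\cos k\omega_s)\ge\frac{c_sV_s}{A\omega_s}\ge\frac{|k|}{16\pi AJ^2}.$$
Since $\frac1{16\pi}-\frac1{128}>\frac1{100}$, we obtain
$$\langle(I-R^k)(m\pm g),\theta_0\rangle\ge\frac{|k|}{100AJ^2}\ge\frac{|k|\omega_*}{100J^2}.\tag{14}$$
Thus both maxima at $\theta_0$ are attained only at $k=0$ modulo $2^S$, and $\nabla q(\theta_0)=g$. By symmetry, the orbit solves (12) for all $k\in\mathbb Z$. Its normalized margin is the constant $\langle g,\theta_0\rangle\ge0.9$, and its loss tends to zero. Unrolling (12) backward gives
$$\theta_0-\theta_{-1}=b\alpha\sum_{j\ge1}\beta^{j-1}\mu^{-j}R^{-j}g,$$
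which has norm at most $2\alpha$.

**No iterate is an approximate KKT direction.** By symmetry it suffices to consider $\theta_0$. Let $\|\theta'-\theta_0\|\le\delta=10^{-5}J^{-2}$. If an index $k$ with $|k|\le2^{S-1}$ attains either maximum at $\theta'$, then the corresponding left side of (14) is at most $2\|m\pm g\|\delta\le7\delta$. Hence $|k|\omega_*\le0.007$.

Every subgradient of $q$ at $\theta'$ is therefore a convex combination of vectors
$$g+\tfrac12(R^k-I)(m+g)-\tfrac12(R^l-I)(m-g),\qquad|k|\omega_*,\ |l|\omega_*\le0.007.$$
We have $\operatorname{Re}\lambda_*\in[0,1]$ and $\operatorname{Im}\lambda_*=A\sin\omega_*\in[0.42,1]$. So the coordinate $*$ of each such vector has imaginary part at least
$$r_*(0.42-0.007\cdot2.5)\ge0.4V_*=\frac1{40J}.$$
The same coordinate of $\bar\gamma\theta_0$ is real. The KKT residual is thus larger than $\frac1{50J}$ at every iterate. ∎
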